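# Approximation Guarantees and the Need for Memory in Learned Branch-and-Cut Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for branch-and-cut compare a learned policy with the best policy in its class. They leave open how far that policy is from optimal. We show that the answer depends on whether the policy can carry information from one subtree to another.

Call a policy *path-wise* if its decision at a node depends only on the instance and the path to that node. Polynomial-size path-wise policies obey a dichotomy. If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, they can build a smallest branching tree on every instance. Otherwise, there are distributions of binary programs of length $N$, with trees of size $2^{N^{\varepsilon}}$, on which all of them need $2^{N^{\delta}}$ nodes. Here $\delta$ is an absolute constant and $\varepsilon$ is arbitrarily small. This holds for every architecture and training method, even with arbitrary split cuts.

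Memory removes this obstruction. On every instance with $n$ binary variables and a branching tree of size $S$, a polynomial-size ReLU policy with $O(n\log n)$ bits of memory builds a tree of size $n^{O(\log S)}$. Under the non-uniform exponential time hypothesis, a path-wise branching policy needs size $n^{\Theta(\log S)}$ to do the same. Policies with this much memory still have polynomial sample complexity.

## 1 Introduction

Branch-and-cut (B&C) solves a mixed-binary program
$$\min\{\mathbf c^{\mathsf T}\mathbf x \mid A\mathbf x\le \mathbf b,\ \mathbf x\in\{0,1\}^n\times\mathbb R^{n'}\}$$
by growing a tree of linear programs (LPs). Each round selects an open node and either adds a cut or branches on a variable. In a learned policy, each choice maximizes a score. The score is computed from features of the search by a model with parameters $\mathbf w$, often a neural network.

Let $V(I,\mathbf w)$ be the size of the resulting tree on instance $I$, and let $S(I)$ be the size of a smallest branching tree. For parameters $\hat{\mathbf w}$ learned from samples of a distribution $\mathcal D$,
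$$\mathbb E\,V(I,\hat{\mathbf w})-\mathbb E\,S(I)=\underbrace{\mathbb E\,V(I,\hat{\mathbf w})-\inf_{\mathbf w}\mathbb E\,V(I,\mathbf w)}_{\text{estimation error}}+\underbrace{\inf_{\mathbf w}\mathbb E\,V(I,\mathbf w)-\mathbb E\,S(I)}_{\text{approximation error}}.$$

Cheng and Basu [9] bound the first term. For ReLU networks with $L$ layers and $W$ weights, run for at most $M$ rounds, they obtain pseudo-dimension $\widetilde O(LWM)$. The first question they leave open concerns the second term: how well can such policies approximate optimal strategies, and at what statistical cost?

The features used in practice are of two kinds. Some are computed from the node's own LP, such as fractionality, strong branching scores, cut efficacy, and the output of a graph network applied to that LP. Others, such as pseudocosts, summarize what happened elsewhere in the tree. Pseudocosts are usually viewed as a cheap substitute for strong branching, which suggests that a large enough network would not need features of the second kind. We prove that no polynomial amount of computation per node can replace information from other subtrees, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

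## 2 Prior work and our contributions

### 2.1 Related empirical work

**Learning to branch.** Gasse et al. [14] apply a graph network to the constraint matrix of the current node and train it to imitate strong branching. Liu et al. [20] condition on the sequence of earlier decisions. They report that removing this context increases the node count in every family they test.

**Learning to cut.** Tang et al. [25] learn to choose among the Gomory cuts of the current tableau. These are split cuts, so our lower bound covers this action space.

### 2.2 Related theoretical work

Balcan et al. [4] singled out path-wise scoring rules because their sample complexity depends on the depth of the tree instead of its size.

Known limits on expressive power concern particular rules or architectures. Strong branching can be exponentially suboptimal [11]. So can cut selection by LP improvement, and so can close imitation of expert scores [10]. Message-passing networks cannot always represent strong branching scores [8]. Sharma [23] proves hardness of empirical risk minimization for configuring integer programming solvers.

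Finding small trees is computationally hard [1, 16, 26], and so is finding short resolution or cutting plane proofs [3, 17]. These results constrain a policy through the time needed to run it. However, a tree of size $n^{O(\log S)}$ can be found in about that much time [6, 12]. Running-time arguments therefore cannot force trees larger than $n^{O(\log S)}$, which is the range of our lower bounds.

The closest antecedent is the work of Allender et al. [2]. They use $\mathsf{IP}=\mathsf{PSPACE}$ to construct factored Markov decision processes with no good succinct policy. There, the reduction designs the dynamics. In B&C the policy may inspect variables in any order, try many lines of play along one path, and derive cuts.

### 2.3 Our contribution

We prove four results.

1. Polynomial-size path-wise policies can either match the smallest branching tree exactly, or they have exponential approximation error even with split cuts. The first case holds if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ (Theorem 3.2).
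2. For pure branching, the failure already occurs on instances whose optimal tree has constant size. Under the non-uniform exponential time hypothesis, it persists until the policy has size $n^{\Theta(\log S)}$ (Theorem 3.3).
3. With memory comparable to a pseudocost table, one polynomial-size policy is within a quasi-polynomial of the smallest branching tree on every instance (Theorem 3.4).
4. This memory does not increase the order of the pseudo-dimension bound (Proposition 4.1).

The main lower bound turns a policy with a subexponential tree into a polynomial-time test that follows a single random path. The instance has a block structure adapted from Atserias and Müller [3] and encodes an interactive proof. Cuts are handled by the lifting theorem of Garg et al. [13], in the spirit of [17]. That theorem is not algorithmic, so we apply it only to show that the random path cannot end early. Random paths go back to Knuth [18], and counting an adversary's free choices goes back to Pudlák and Impagliazzo [21].

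## 3 General Framework and Approximation Bounds

An *instance* $I$ is a rational mixed-binary program with $n\ge2$ binary variables, together with a cutoff $\mathsf{UB}$ equal to its optimal value. We write $|I|$ for its encoding length. This is the usual convention that an optimal incumbent is known. All our lower bounds use infeasible programs, for which $\mathsf{UB}=\infty$. Logarithms are to base 2.

A *node* is the sequence of variable fixings and cuts on a path from the root. It is *closed* if its LP is infeasible or has value at least $\mathsf{UB}$, and *open* otherwise. At an open node, a policy takes one of two actions:

- It branches on any unfixed binary variable, creating two children.
- It adds a *split cut*, creating one child. This is an inequality valid for the node's LP on both sides of a disjunction $\mathbf d^{\mathsf T}\mathbf x\le d_0$ or $\mathbf d^{\mathsf T}\mathbf x\ge d_0+1$. The policy supplies the disjunction, which has integer data and involves only binary variables.

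Split cuts include Chvátal–Gomory, Gomory mixed-integer and lift-and-project cuts. We write $V(I,\pi)$ for the number of nodes built by policy $\pi$. We write $S(I)$ for the least number of nodes in a tree that uses only branching and has only closed leaves.

**Definition 3.1.** A *path-wise policy of size $W$* is a Boolean circuit with at most $W$ gates, inputs included, that maps an instance and an open node to an action. We set $V=\infty$ if it outputs an invalid action or reaches a node too long for its input. Node selection does not affect its tree.

A *policy with $b$ bits of memory* also reads a string in $\{0,1\}^b$, initially zero. In each round, one circuit scores each open node together with this string, and a node of highest score is selected. A second circuit chooses the action and rewrites the string.

Polynomial size covers all polynomial-time feature extractors and cut generators, followed by polynomial-size networks with weights of polynomial bit length, provided that the node LPs keep polynomial length. Conversely, a Boolean circuit is a ReLU network of polynomially related size, since $x\wedge y=\mathrm{ReLU}(x+y-1)$ and $\neg x=1-x$. Thus every policy constructed below is a score-based ReLU policy whose features are the bits of its arguments.

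### 3.1 Path-wise policies

Let $\mathcal E(N,\varepsilon)$ be the set of infeasible pure binary instances with $|I|\le N$ and $S(I)\le 2^{N^\varepsilon}$.

**Theorem 3.2.** There is an absolute constant $\delta>0$ such that, for every $\varepsilon\in(0,\delta)$, the following are equivalent.

- **(a)** $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
- **(b)** There are path-wise policies $\pi_N$ of size $\mathrm{poly}(N)$ with $V(I,\pi_N)=S(I)$ whenever $|I|\le N$.
- **(c)** There is a polynomial $p$ such that, for all large $N$ and every distribution $\mathcal D$ on $\mathcal E(N,\varepsilon)$, some path-wise policy $\pi$ of size $p(N)$ satisfies
$$\Pr_{I\sim\mathcal D}\big[V(I,\pi)\le 2^{N^\delta}\big]\ge 1/p(N).$$

Moreover, if (c) holds merely for distributions supported on one instance, then $\mathsf{PSPACE}=\mathsf{MA}$.

The policy in (c) may depend arbitrarily on $\mathcal D$, so neither more data nor a better expert can help. By the last statement, unless the polynomial hierarchy collapses, the gap remains even for a policy tailored to the one instance it must solve.

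For pure branching, a stronger hypothesis gives a much larger gap and locates the policy size at which it disappears. The *non-uniform exponential time hypothesis* (ETH) states that, for some $\gamma_0>0$ and infinitely many $m$, 3-SAT on $m$ variables requires circuits of size greater than $2^{\gamma_0m}$.

**Theorem 3.3.**

1. For all $r\ge1$, $n$ and $N$, there is a path-wise branching policy $\pi$ of size $n^{O(r)}\mathrm{poly}(N)$ with $V(I,\pi)\le 2(n+1)^r$ on every instance with $n$ binary variables, $|I|\le N$ and $S(I)<2^{r+1}$.
2. Assume non-uniform ETH. There are constants $\gamma,c>0$ such that the following holds for every $\varepsilon\in(0,1)$, every integer $r\ge c/\varepsilon$, and infinitely many $n$. There is a distribution on instances with $n$ binary variables, length at most $n^c$ and a tree of depth at most $r$, on which every path-wise branching policy $\pi$ of size $n^{\gamma\varepsilon r}$ satisfies
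$$\Pr\big[V(I,\pi)\ge 2^{n^{1-\varepsilon}/20}\big]\ge 1-1/n.$$

The instances in part 2 have $S(I)<2^{r+1}$, a constant, while complete enumeration takes fewer than $2^{n+1}$ nodes.

### 3.2 Policies with memory

**Theorem 3.4.** For all $n$ and $N$, there is a branching policy $\pi$ of size $\mathrm{poly}(N)$ with $O(n\log n)$ bits of memory such that
$$V(I,\pi)\le n^{O(\log S(I))}$$
on every instance with $n$ binary variables and $|I|\le N$. On instances that have a tree of depth $d$, a policy with $O(d\log n)$ bits of memory achieves $n^{O(d)}$. The polynomial bounding its size does not depend on $d$.

This theorem is unconditional. The table compares the two kinds of policy on the hard distributions above.

| Instances | Smallest tree | Path-wise policies | With memory |
|---|---|---|---|
| Theorem 3.2 | $\le 2^{N^\varepsilon}$ | $>2^{N^\delta}$, even with cuts | $2^{O(N^\varepsilon\log N)}$ |
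| Theorem 3.3 | $O(1)$ | $2^{\Omega(n^{1-\varepsilon})}$ | $n^{O(1)}$, using $O(\log n)$ bits |

## 4 Application to Learning

Consider branching policies with $b$ bits of memory in which ReLU networks compute the node scores, the variable scores and, through their signs, the new memory bits. The features may be any fixed functions of the instance, the node, the memory, and the index of the variable or bit. Suppose the networks have at most $L$ layers and $W$ real parameters in total.

**Proposition 4.1.** On instances with $n$ binary variables, the class $\{V(\cdot,\mathbf w)\}$ has pseudo-dimension
$$O\big(LW(n\log n+b+\log W)\big).$$

This is the counting argument of [9], applied to the number of distinct network inputs, as in [4]. The bound does not involve the number of rounds. It has the same order for $b=0$ and for $b=O(n\log n)$.

**Corollary 4.2.** There is a class of ReLU policies with $\mathrm{poly}(N)$ parameters and $O(n\log n)$ bits of memory with the following property. Fix any distribution on instances of length at most $N$ with $n$ binary variables. Minimizing the empirical mean of $\log V$ on $\mathrm{poly}(N,1/\alpha,\log(1/\beta))$ samples gives, with probability at least $1-\beta$,
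$$\mathbb E\log V(I,\hat{\mathbf w})\ \le\ \inf_{\mathbf w}\mathbb E\log V(I,\mathbf w)+\alpha\ \le\ O(\log n)\,\mathbb E\log S(I)+\alpha .$$
Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, no class of polynomial-size path-wise policies satisfies the second inequality for all distributions, even with $N^{\delta/2}$ in place of $O(\log n)$.

## 5 Conclusions and Future Work

Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, restricting a polynomial-size policy to path-wise information causes exponential approximation error. That assumption is also necessary. A small shared memory reduces the error to quasi-polynomial and keeps the sample complexity polynomial.

The results have limits. The hard instances are worst-case constructions, and the policy of Theorem 3.4 is not meant for practical use. That policy may branch on a variable that is integral in the current LP solution. It competes with the best branching tree, and [17] indicates that no similar guarantee is possible against the best tree with cuts. Global cut pools, conflict clauses and restarts are forms of memory, so our lower bounds do not apply to them.

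Two questions remain. Can a standard statistic, such as pseudocosts or conflict activity, achieve the guarantee of Theorem 3.4? Does Theorem 3.2 extend to branching on general disjunctions?

## References

[1] M. Alekhnovich, A. Razborov. Resolution is not automatizable unless W[P] is tractable. *SIAM J. Comput.*, 2008.

[2] E. Allender, S. Arora, M. Kearns, C. Moore, A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*, 2002.

[3] A. Atserias, M. Müller. Automating resolution is NP-hard. *J. ACM*, 2020.

[4] M.-F. Balcan, S. Prasad, T. Sandholm, E. Vitercik. Improved sample complexity bounds for branch-and-cut. *CP*, 2022.

[5] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[6] P. Beame, T. Pitassi. Simplified and improved resolution lower bounds. *FOCS*, 1996.

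[7] R. Canetti et al. Fiat–Shamir: from practice to theory. *STOC*, 2019.

[8] Z. Chen, J. Liu, X. Chen, X. Wang, W. Yin. Rethinking the capacity of graph neural networks for branching strategy. arXiv:2402.07099.

[9] H. Cheng, A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636.

[10] H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

[11] S. Dey, Y. Dubey, M. Molinaro, P. Shah. A theoretical and computational analysis of full strong-branching. *Math. Program.*, 2024.

[12] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 1989.

[13] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory Comput.*, 2020.

[14] M. Gasse, D. Chételat, N. Ferroni, L. Charlin, A. Lodi. Exact combinatorial optimization with graph convolutional neural networks. *NeurIPS*, 2019.

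[15] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[16] M. Gläser, M. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Math. Program.*, 2024.

[17] M. Göös, S. Koroth, I. Mertz, T. Pitassi. Automating cutting planes is NP-hard. *STOC*, 2020.

[18] D. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.*, 1975.

[19] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.*, 2013.

[20] T. Liu, J. Liu, B. Yan, Y. Shi, Q. Zhao. Sequence-structured decision learning for branch-and-bound in mixed-integer linear programming. arXiv:2610.14835.

[21] P. Pudlák, R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. *SODA*, 2000.

[22] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[23] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

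[24] A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 1992.

[25] Y. Tang, S. Agrawal, Y. Faenza. Reinforcement learning for integer programming: learning to cut. *ICML*, 2020.

[26] S. de Rezende. Automating tree-like resolution in time $n^{o(\log n)}$ is ETH-hard. ECCC TR21-033, 2021.

## A Auxiliary Lemmas

**Definition A.1.** A *game* consists of integers $r,t$ and a Boolean circuit $\mathrm{Win}$. In each of $r$ rounds, a challenge $c\in\{0,1\}^t$ is announced and a prover answers with a bit $a$. The prover wins if $\mathrm{Win}$ accepts the complete history. The *size* of the game is the maximum of $r$, $t$ and $|\mathrm{Win}|$.

The game is *won* if the prover can win against all challenges. It is *$\eta$-lost* if some set of histories, called *doomed*, has these properties:

- The empty history is doomed.
- $\mathrm{Win}$ rejects every complete doomed history.
- If $h$ is doomed and incomplete, then with probability at least $1-\eta$ over a uniform $c$, both $(h,c,0)$ and $(h,c,1)$ are doomed.

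This is round-by-round soundness in the sense of [7].

**Lemma A.2** (Shamir [22], Shen [24]). From a quantified Boolean formula of length $m$, one can construct in polynomial time a game that is won if the formula is true and $2^{-m}$-lost if it is false.

*Proof.* Run Shen's protocol over $\mathbb F_{2^t}$. It has polynomially many stages. In each, the prover sends a univariate polynomial of degree at most $\Delta=\mathrm{poly}(m)$. The verifier checks it against the current claim and draws a uniform field element, which determines the next claim. The last claim is checked directly.

The honest prover for a true formula always passes. If a claim is false and the check passes, the next claim is true with probability at most $\Delta/2^t$. Take $t=m+\lceil\log\Delta\rceil$. Send each polynomial one bit per round, ignoring the challenges in between. Call a history doomed if, in its completed stages, some check has failed or the latest claim is false. ∎

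For a CNF formula $F$ and a power of two $\mu$, the *lifted formula* $F^\uparrow$ replaces each variable $z$ by an index $x_z\in\{0,1\}^{\log\mu}$ and a table $Y_z\in\{0,1\}^\mu$. These *decode* to the value $Y_z[x_z]$. Take a clause of $F$ and a choice of index values for its variables. Then $F^\uparrow$ has one clause stating that, if the indices take these values, the original clause holds on the indexed table entries.

A *semantic refutation* is a sequence of linear inequalities ending in one with no 0/1 solution. Each line is either the inequality of a clause, or holds at all 0/1 points that satisfy two earlier lines.

**Lemma A.3** (Garg et al. [13]). There are an integer $c_1$ and a constant $c_2>0$ with the following property. Let $F$ be an unsatisfiable CNF formula on $\nu$ variables, where $\nu$ is a large power of two, and let $\mu=\nu^{c_1}$. If $F$ requires resolution width $w$, then every semantic refutation of $F^\uparrow$ has at least $\nu^{c_2w}$ lines.

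This is their lifting theorem for triangle-dags. A semantic refutation is such a dag when the variables are divided into indices and tables.

**Lemma A.4.** Let $\mathcal Y$ be a set of at most $2^s$ instances. Suppose that for every distribution on $\mathcal Y$, some policy of size $W$ achieves $V\le T$ with probability at least $1/p$. Then there are $\lceil(s+1)p\rceil$ policies of size $W$ such that, on each instance in $\mathcal Y$, one of them achieves $V\le T$.

*Proof.* Apply the hypothesis repeatedly to the uniform distribution on the instances not yet covered. At most $2^s(1-1/p)^{(s+1)p}<1$ instances remain. ∎

In the next lemma, a *step* is a computation taking time $\mathrm{poly}(|I|)$. The first part is the algorithm of [6, 12], with its space use made explicit.

**Lemma A.5.** There is a path-wise branching rule with the following property. If $I$ has a branching tree with at most $2^k$ leaves, $k\ge1$, then the rule's tree has at most $(n+1)^k$ leaves. Each decision takes $n^{O(k)}$ steps, with $O(n\log n)$ bits kept between steps.

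If $I$ has a tree of depth $d\ge 1$, a second rule achieves $2^d$ leaves, $n^{O(d)}$ steps and $O(d\log n)$ bits.

*Proof.* A leaf has rank 0. A tree whose two subtrees have ranks $a,a'$ has rank $\max(a,a')$ if $a\ne a'$, and $a+1$ otherwise. A tree of rank $k$ has at least $2^k$ leaves. Let $\mathrm{rk}(v)$ be the least rank of a tree below $v$ with closed leaves. Further fixings keep closed nodes closed, so they cannot increase $\mathrm{rk}$.

To test whether $\mathrm{rk}(v)\le k$, accept if $v$ is closed, and otherwise reject if $k=0$. In the remaining case, search recursively for a fixing $x_j=\beta$ whose child has rank at most $k-1$. If there is none, reject. If there is one, add $x_j=1-\beta$ to $v$ and repeat. By monotonicity, this replacement does not change the answer.

The number of LPs solved satisfies $\tau_k\le(n+1)(1+2n\tau_{k-1})$. The whole recursion stack is one list of at most $n$ fixings, each with $O(\log n)$ bits of bookkeeping.

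At an open node $v$, the rule branches on the first variable that has a child of rank less than $\mathrm{rk}(v)$. Mark one such child. Every path enters at most $k$ marked children, and their positions determine the path. So there are at most $\sum_{i\le k}\binom ni\le(n+1)^k$ leaves.

The second rule uses exhaustive recursion, with increasing depth limits, to find the first variable that begins a tree of least depth. Its stack holds $O(d)$ fixings. ∎

## B Proofs of the results from Section 3.1

Theorem 3.2 follows from the next proposition.

**Proposition B.1.** There is an absolute constant $c_0$ such that the following holds for all large $K$. From a game of size $g\le K$, one can construct in time $K^{O(1)}$ an infeasible pure binary instance $I$ with $|I|\le K^{c_0}$. There is also a randomized test that takes a path-wise policy $\pi$ of size $W\le2^K$ and runs in time $\mathrm{poly}(K,W)$. They satisfy:

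1. If the game is won, then $\log S(I)\le(g\log K)^{c_0}$.
2. For every game, the test rejects with probability at most $V(I,\pi)/2^K$.
3. If the game is $\eta$-lost, the test accepts with probability at most $K\eta$.

### B.1 The instance

Let $P$ be a power of two with $8K\le P<16K$. Append $O(\log K)$ rounds that $\mathrm{Win}$ ignores, so that $2^r>P$. This preserves being won and being $\eta$-lost.

We define a 3-CNF formula $F$ whose variables are grouped into *blocks*. Layer 0 has one block, the root. Each of the layers $1,\dots,r$ has $P$ blocks. A block $B$ in layer $i$ contains:

- a bit $\mathrm{act}_B$ and a history $h_B$ of $i$ rounds;
- if $i<r$, a challenge $c_B$ and, for each $a\in\{0,1\}$, variables $e_{B,a,u}$ indexed by the vertices $u$ of a complete binary tree whose leaves are the blocks of layer $i+1$;
- if $i=r$, one variable for each gate of $\mathrm{Win}$.

The clauses express the following conditions.

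- **(F1)** The root block has $\mathrm{act}=1$.
- **(F2)** $\mathrm{act}_B$ implies $e_{B,a,u}$ at the top vertex $u$. If $u$ has children $u',u''$, then $e_{B,a,u}$ implies $e_{B,a,u'}\vee e_{B,a,u''}$.
- **(F3)** At a leaf $B'$, the variable $e_{B,a,B'}$ implies $\mathrm{act}_{B'}$. It also implies $h_{B'}=(h_B,c_B,a)$, bit by bit.
- **(F4)** In layer $r$, the gate variables compute $\mathrm{Win}(h_B)$, and $\mathrm{act}_B$ implies that the output is 0.

The formula is unsatisfiable for every game. Indeed, by (F1)–(F3), each of the $2^r$ answer sequences would appear in the history of a block in layer $r$, and there are only $P<2^r$ such blocks.

Add dummy variables so that the number $\nu$ of variables is a power of two. Then $K\le\nu\le K^{O(1)}$. Let $I$ consist of the clause inequalities of $F^\uparrow$, with $\mu=\nu^{c_1}$ and zero objective. It is infeasible and has length $K^{O(1)}$.

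*Proof of Proposition B.1(1).* We describe a decision tree that finds a falsified clause of $F$. First query the root's activity bit. At an active block $B$ with known history, query $c_B$ and let $a$ be the winning prover's answer. Descend through the variables $e_{B,a,u}$, querying the top vertex and then both children at each level. This either falsifies (F2) or reaches a leaf $B'$ with $e_{B,a,B'}=1$. Query $\mathrm{act}_{B'}$ and $h_{B'}$, and continue at $B'$ unless (F3) is falsified. In layer $r$ the history is winning, so querying the gates falsifies (F4).

The depth is polynomial in $g$ and $\log K$. Each query is simulated in $I$ by $\log\mu+1=O(\log K)$ branchings, first on the index and then on the indexed entry. A falsified clause makes the LP infeasible. ∎

### B.2 Nodes that cuts cannot close

A *configuration* consists of a set $E$ of *exposed* blocks and an assignment $\alpha$ to all their variables. It also gives certain *named* blocks $B$ a label $\lambda(B)$, which is a history with as many rounds as the layer of $B$. Each exposed block must be of one of two types.

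- An *idle* block has $\mathrm{act}_B=0$ and all its $e$-variables equal to 0.
- A *live* block has $\mathrm{act}_B=1$ and $h_B=\lambda(B)$. If its layer is less than $r$, then for each $a$ the true variables $e_{B,a,u}$ form a single path from the top vertex to a leaf $B_a$. This *target* has label $\lambda(B_a)=(h_B,c_B,a)$.

In both types the gate variables, if any, are computed correctly. The named blocks are exactly the root, the live blocks and their targets. No idle block is named.

For an $\eta$-lost game, call a configuration *safe* if all its labels are doomed. A safe configuration falsifies no clause of $F$. This is immediate for (F1) and (F2). For (F3), a true leaf variable points to a named block, which is either unexposed or live with the required history. For (F4), $\mathrm{Win}$ rejects complete doomed histories.

We use two operations on configurations.

**Forgetting** a block removes it from $E$ and drops the names that are no longer required. This preserves safety.

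**Exposing** an unnamed block makes it idle. Exposing a named block makes it live. If its layer is less than $r$, we choose a challenge and two distinct targets that are neither exposed nor named, and we label them. At most $2|E|$ blocks of the next layer are exposed or named, so such targets exist whenever $|E|\le2K$. If the configuration was safe, a uniform challenge keeps it safe with probability at least $1-\eta$.

**Lemma B.2.** Let the game be $\eta$-lost with $\eta<1$. Consider a safe configuration $(E_0,\alpha_0)$ with $|E_0|\le K$. Let $\rho$ be an assignment to all the lifted variables of $E_0$ that decodes to $\alpha_0$. Then every node of $I$ with at most $2^K$ cuts, and with fixings contained in $\rho$, is open.

*Proof.* We first show that the restricted formula $F|_{\alpha_0}$ requires resolution width at least $K$. Suppose it has a refutation of smaller width. Walk backward from the empty clause. At the current clause $C$, maintain a safe configuration that extends $\alpha_0$, falsifies $C$, and exposes exactly $E_0$ and the blocks mentioned by $C$.

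At a resolution step, expose the block of the resolved variable if necessary. Since $\eta<1$, some challenge keeps the configuration safe. Move to a falsified premise, and forget the blocks outside $E_0$ that it does not mention. At most $2K$ blocks are exposed at any time. The walk ends with a safe configuration that falsifies a clause of $F$, which is impossible.

Treat the variables fixed by $\alpha_0$ as dummies. By Lemma A.3, every semantic refutation of $(F|_{\alpha_0})^\uparrow$ has at least $K^{c_2K}$ lines.

Now suppose that a node as in the statement is closed, so that its LP is infeasible. Consider a cut on its path. By Farkas' lemma, for each side of the disjunction there is one nonnegative combination of the preceding constraints that, together with that side, implies the cut. Every 0/1 point lies on one of the two sides. Hence the cut follows semantically from these two combinations.

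Each combination can be derived by adding one constraint at a time. One last combination certifies infeasibility. In total this takes $O((|I|+2^K)^2)\le2^{3K}$ lines.

Substitute $\rho$ into every line. The inferences remain valid. The fixings, the variable bounds and the clauses satisfied by $\rho$ become tautologies. The other clauses become clauses of $(F|_{\alpha_0})^\uparrow$. We obtain a semantic refutation with at most $2^{3K}$ lines, which is less than $K^{c_2K}$ for large $K$. ∎

### B.3 The test

The test follows one path in the tree of $\pi$. It maintains a configuration, initially with $E=\emptyset$. It also maintains an assignment $\rho$ to the lifted variables of $E$ that decodes to $\alpha$. At each node it acts as follows.

1. If the node is closed, **accept**.
2. Compute the action of $\pi$. If the node is too long or the action is invalid, **reject**. A split cut is checked by solving two LPs.
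3. If the action is a cut, move to the child.
4. If the action branches on a variable of an exposed block, move to the child that agrees with $\rho$.
5. Otherwise the action branches on a variable $y$ of an unexposed block. If $|E|=K$, **reject**. If not, expose the block using a uniform challenge, and toss a fair coin $\beta$. Extend $\rho$ to this block so that it decodes correctly and gives $y$ the value $\beta$. Move to the child $y=\beta$.

The extension in step 5 always exists. If $y$ is an index bit, choose an index with that bit equal to $\beta$. If $y$ is a table entry, choose an index pointing elsewhere. In either case, set the indexed entry to the required value. All choices other than challenges and coins follow a fixed rule. The path has length at most $W+1$, so the test runs in time $\mathrm{poly}(K,W)$.

*Proof of Proposition B.1(2).* We may assume $V(I,\pi)<\infty$, so step 2 never rejects. Fix the sequence of challenges. A rejecting run tosses exactly $K$ coins. Two runs with different coins enter different children at the first toss where they differ, so they end at different nodes. Thus at most $V(I,\pi)$ of the $2^K$ coin sequences lead to rejection. ∎

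*Proof of Proposition B.1(3).* We may assume $\eta<1$. The initial configuration is safe, and there are at most $K$ exposures. With probability at least $1-K\eta$, the configuration stays safe throughout. Every node visited has at most $W\le 2^K$ cuts, and its fixings are contained in $\rho$. By Lemma B.2, all these nodes are then open, so the test does not accept. ∎

### B.4 Proof of Theorem 3.2

Set $\delta=1/(2c_0)$.

**(a) implies (b).** The least size of a branching tree below a node can be computed by a recursion of depth at most $n$ on numbers with $n+1$ bits. So deciding whether $j$ is the first optimal branching variable at a node is in $\mathsf{PSPACE}$. Under (a) this predicate has polynomial-size circuits, and we use it as the score.

**(b) implies (c).** This holds because $\varepsilon<\delta$.

**(c) implies (a).** Take a quantified Boolean formula of length $m$. Lemma A.2 gives a game of size $g\le m^{O(1)}$. Put $K=m^\kappa$, with the constant $\kappa$ large enough that $g\log K\le K^\varepsilon$ for large $m$. Put $N=K^{c_0}$, and construct $I$ by Proposition B.1.

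If the formula is true, then $\log S(I)\le K^{\varepsilon c_0}=N^\varepsilon$, so $I\in\mathcal E(N,\varepsilon)$. There are at most $2^m$ such instances. By (c) and Lemma A.4, there are $O(m\,p(N))$ policies of size $p(N)$ such that, on each of these instances, one of them achieves
$$V\le2^{N^\delta}=2^{\sqrt K}\le 2^K/4.$$

Take these policies as advice. Run the test with each of them, and accept if any run accepts. A true formula is accepted with probability at least $3/4$. A false formula is accepted with probability at most $O(m\,p(N))\cdot K2^{-m}=o(1)$. The running time is polynomial in $m$. Therefore $\mathsf{PSPACE}\subseteq\mathsf{BPP/poly}=\mathsf{P/poly}$.

**Single instances.** If (c) holds for point masses, Merlin sends a policy of size $p(N)$ for $I$, and Arthur runs the test. Completeness is at least $3/4$. By Proposition B.1(3), the soundness error is at most $K2^{-m}$, whichever circuit Merlin sends. Hence $\mathsf{PSPACE}=\mathsf{MA}$. ∎

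### B.5 Proof of Theorem 3.3

Part 1 follows from Lemma A.5 by writing the rule as a circuit.

For part 2, we pass through a monotone circuit, as in [1]. The construction draws on the disperser encoding of Umans [15] and on the use of hash families and two-wire encodings by Marx [19].

Fix $\varepsilon$ and $r$, and let $m$ be large. Put
$$\ell=\lceil m/r\rceil,\qquad q=2^\ell,\qquad n=2^{\lceil \ell/\varepsilon\rceil},\qquad D=\lfloor n/(16q)\rfloor .$$
Since $q\le n^\varepsilon$, we have $D-1\ge n^{1-\varepsilon}/20$ for large $m$. View an assignment to a 3-CNF formula $\Psi$ on $m$ variables as a word of $r$ letters, each with $\ell$ bits. Below, the exponents in $n^{O(1)}$ are absolute constants.

**A hash function.** Let $H$ map nonempty words of at most $r$ letters into $[n]$. For $Z\subseteq[n]$, let $X(Z)$ be the set of these words all of whose nonempty prefixes are mapped into $Z$. We claim that some $H$ with circuits of size $n^{O(1)}$ satisfies
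$$|X(Z)|<n\quad\text{whenever }|Z|\le D. \tag{1}$$

Choose $H$ from an $n$-wise independent family, using a random polynomial of degree less than $n$ over a binary field. If $|X(Z)|\ge n$, then $X(Z)$ contains $n$ words that, with the empty word, form a subtree of the $q$-ary tree. Listing the children of each vertex in breadth-first order shows that there are at most $\binom{q(n+1)}{n}\le e(eq)^n$ such subtrees. A union bound over $Z$ and the subtrees bounds the failure probability by
$$2^n\cdot e(eq)^n\cdot(16q)^{-n}<1.$$
Fix an $H$ satisfying (1). It does not depend on $\Psi$.

**A monotone circuit.** We construct a monotone circuit $G$ of size $n^{O(1)}$, whose input is a set $Z\subseteq[n]$, with three properties:

- $G$ accepts $[n]$.
- If $\Psi$ is satisfiable, $G$ accepts a set of size at most $r$.
- If $\Psi$ is unsatisfiable, $G$ rejects every set of size at most $D$.

A *register* has an occupancy wire and two wires $(k,0),(k,1)$ for each bit position $k$. It *holds* a word $y$ if the occupancy wire and all wires $(k,y_k)$ are on. It holds $y$ *exactly* if no other wire is on. By De Morgan's laws, any Boolean circuit $f$ has a monotone version $\hat f$, of linear size, that outputs $f(y)$ on a register holding $y$ exactly. By monotonicity, $\hat f=1$ on any register holding some $y$ with $f(y)=1$.

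Choose a prime $p$ with $r\ell n^2<p\le2r\ell n^2$. For $a\in\mathbb F_p$, define the fingerprint $\varphi_a(y)=\sum_k y_ka^{k-1}$. We build registers $R_{a,i,s}$ for words of $i$ letters, where $0\le i\le r$ and $s\in\mathbb F_p$.

At level 0, the register $R_{a,0,0}$ holds the empty word and the others are off. For a register $R$ and a letter $\sigma$, let $R\sigma$ be $R$ extended by constant wires for $\sigma$. With $f_j(y)=[H(y)=j]$, define
$$\mathrm{pass}(R,\sigma)=\mathrm{occ}(R)\wedge\bigvee_{j\in[n]}\big([j\in Z]\wedge\hat f_j(R\sigma)\big).$$
Let $R_{a,i,s'}$ be the wire-by-wire OR of $\mathrm{pass}(R_{a,i-1,s},\sigma)\wedge R_{a,i-1,s}\sigma$ over all $(s,\sigma)$ with $s+a^{(i-1)\ell}\varphi_a(\sigma)=s'$. Finally, let
$$G(Z)=[Z=[n]]\ \vee\ \bigwedge_{a}\bigvee_{s}\big(\mathrm{occ}(R_{a,r,s})\wedge\hat\Psi(R_{a,r,s})\big).$$

By induction on $i$, each word $y\in X(Z)$ with $i$ letters is held by $R_{a,i,\varphi_a(y)}$, for every $a$. So if $y$ satisfies $\Psi$, then $G$ accepts the set of hash values of its $r$ nonempty prefixes.

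Now let $|Z|\le D$. Two distinct words of equal length have the same fingerprint for fewer than $r\ell$ values of $a$. By (1), some $a$ therefore separates all words of equal length in $X(Z)$.

For this $a$, each register is either entirely off or holds exactly the word of $X(Z)$ with its length and fingerprint (the empty word, at level 0). Indeed, if this is true at level $i-1$, then the passing pairs correspond precisely to the words of $X(Z)$ with $i$ letters, and these are written to distinct registers. Thus $G(Z)=0$ when $\Psi$ is unsatisfiable.

**The program.** Take binary variables $z_1,\dots,z_n$ and one continuous variable in $[0,1]$ for each gate of $G$. Impose:

- $u_j\ge2z_j-1$ and $u_j\ge1-2z_j$ at input $j$;
- $g\ge g'+g''-1$ at an AND gate with inputs $g',g''$;
- $g\ge g'$ and $g\ge g''$ at an OR gate;
- the correct value at each constant gate, and the value 0 at the output.

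The objective is to minimize $\sum_ju_j$.

Consider a node with set $Z$ of fixed variables. If $G(Z)=1$, the constraints force the output to 1, so the LP is infeasible. If $G(Z)=0$, setting the unfixed $z_j$ to $1/2$ and the gates to their values on $Z$ gives a feasible point. So the node is closed if and only if $G(Z)=1$.

The program is therefore infeasible. If $\Psi$ is satisfiable, it has a tree of depth at most $r$. Otherwise every node of depth at most $D$ is open.

**Conclusion.** Let $W=n^{\gamma\varepsilon r}$. Suppose that for all large $m$, and every distribution on the programs of satisfiable formulas, some path-wise branching policy of size $W$ achieves $V\le2^{D-1}$ with probability at least $1/n$. There are $2^{O(m^3)}$ formulas, so Lemma A.4 gives $O(m^3n)$ policies that cover these programs.

For each of these policies, follow uniformly random children for $D$ steps, and accept if a closed node is reached. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1/2$. Repeating $O(m^3)$ times and fixing the coins gives a circuit for 3-SAT of size $Wn^{c_3}$, where $c_3$ is an absolute constant. The logarithm of this size is
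$$\Big(\gamma+\frac{c_3}{\varepsilon r}\Big)m+O(1).$$
For $\gamma=\gamma_0/3$ and $r\ge3c_3/(\gamma_0\varepsilon)$, this contradicts non-uniform ETH. So the required distribution exists for infinitely many $m$, and hence for infinitely many $n$. ∎

## C Proofs of the results from Sections 3.2 and 4

### C.1 Proof of Theorem 3.4

Assume the root is open. Let $T^*$ be the tree of the first rule in Lemma A.5, and let $\Lambda\le n^{O(\log S(I))}$ be its number of leaves. A depth-first traversal lists these leaves in $J\le n^{O(\log S(I))}$ steps, keeping $O(n\log n)$ bits between steps.

The policy cannot store $T^*$, and it must branch in every round, even while the traversal is still computing. Its memory holds the state of the traversal and the most recently listed leaf $\lambda$, as an ordered list of fixings. Call a node *compatible* with a leaf if their fixings do not conflict. Before the first leaf is listed, no node counts as compatible with $\lambda$.

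The node score is 1 for nodes compatible with $\lambda$ and 0 for the others. At the selected node $u$, the policy acts as follows.

- **Guided round.** If $u$ is compatible with $\lambda$, branch on the first variable of $\lambda$ that is unfixed at $u$, and leave the memory unchanged. This variable exists, since otherwise $u$ would extend $\lambda$ and be closed.
- **Waiting round.** Otherwise, branch on any unfixed variable and advance the traversal by one step. An unfixed variable exists because fully fixed nodes are closed.

All of this is computed by circuits of size $\mathrm{poly}(N)$.

The traversal moves past a leaf only when no open node is compatible with it, and no compatible node can appear later. Every node is compatible with some leaf of $T^*$. So no open node remains once the last leaf has been handled, and there are at most $J$ waiting rounds.

Let $\Phi$ be the number of compatible pairs consisting of a leaf of the current search tree, open or closed, and a leaf of $T^*$. Initially $\Phi=\Lambda$. A waiting round increases $\Phi$ by at most $\Lambda$.

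Consider a guided round that branches on $x_j$ at $u$. Let $v$ be the ancestor of $\lambda$ at which $T^*$ branches on $x_j$. All fixings of $v$ are present in $u$, so every leaf of $T^*$ compatible with $u$ lies below $v$ and fixes $x_j$. Each such leaf is compatible with exactly one child of $u$. Hence $\Phi$ does not change.

Every leaf of the search tree contributes at least 1 to $\Phi$. Therefore
$$V(I,\pi)\le2(J+1)\Lambda\le n^{O(\log S(I))}.$$
The same argument with the second rule of Lemma A.5 gives the bound for depth $d$. ∎

### C.2 Proofs of Proposition 4.1 and Corollary 4.2

An instance has at most $(2n+1)^n$ branching nodes. So, over all parameter values, the networks are evaluated on at most
$$Q=(2n+1)^n\,2^b\,(n+b+1)$$
inputs per instance.

Fix $k$ instances. By the partition argument of [5], in the form of [9, Lemma 3.7], the parameter space splits into $(kQW)^{O(LW)}$ regions. On each region, all $kQ$ network values are polynomials of degree $O(L)$ in the parameters. Apply the sign-pattern bound [9, Lemma A.2] to these polynomials and their pairwise differences. This leaves $(kQW)^{O(LW)}$ sign patterns in total.

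A sign pattern determines every selection and every memory update on all $k$ instances. Shattering therefore requires $2^k\le(kQW)^{O(LW)}$, which gives $k=O(LW\log(QW))$. This proves Proposition 4.1.

For Corollary 4.2, take an architecture that contains the policy of Theorem 3.4. The loss $\log V$ lies in $[0,n+1]$, and its class has the same pseudo-dimension as that of $V$. Uniform convergence [9, Eq. (1)] gives the first inequality, and Theorem 3.4 gives the second.

Finally, suppose $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$, and fix a polynomial bound on policy size. Apply Theorem 3.2 with $\varepsilon=\delta/4$. For infinitely many $N$, there is a distribution with $\log S(I)\le N^{\delta/4}$ on which every path-wise policy of that size has $\mathbb E\log V\ge N^\delta/2$. For large $N$, this exceeds $N^{\delta/2}\,\mathbb E\log S(I)$. ∎
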